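\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\B}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\diff}{\,\mathrm{d}}

\title{$\varepsilon$-isometric dimension reduction for all finite subsets of the unit ball of $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $p\in[1,\infty)$, $\e\in(0,1)$ and $n\geq2$. We show that any $n$ points in the unit ball of $L_p(\mu)$ can be mapped into $\ell_p^d$, where $d\leq e^{C_p/\sqrt{\e}}\log n$, so that the $p$-th power of each distance changes by at most $\e$. This removes the incompressibility hypothesis from a theorem of Eskenazis. We also prove lower bounds, valid when $\e$ is small and $n$ is large in terms of $\e$. In that range, the above estimate is optimal up to the value of $C_p$ for every $p\notin\{1,2\}$, while for $p=1$ the optimal dimension has order $\e^{-3}\log n$. The upper bound rests on a nonlinear embedding, with distortion arbitrarily close to $1$, of the unit ball of $L_p(\mu)$ into a uniformly bounded set of random variables.
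\end{abstract}

\maketitle

\section{Introduction}

\subsection{Metric dimension reduction}
In what follows, $\mu$ is a probability measure, scalars are real and $\B_E$ is the closed unit ball of a normed space $E$. By the Johnson--Lindenstrauss lemma \cite{JL84}, any $n$ points of a Hilbert space can be placed in $\ell_2^d$, with $d=O(\e^{-2}\log n)$, so that every squared distance is multiplied by a factor in $[1-\e,1+\e]$. The corresponding statement for $\ell_p$ is false in general. Brinkman and Charikar \cite{BC05} showed that constant distortion in $\ell_1$ may require dimension $n^{\Omega(1)}$, and Naor and Ren \cite{NR26} showed that for $p>2$ it may require dimension of order $(\log n/(\log\log n)^2)^{p/2}$. In the positive direction, a recent preprint of OpenAI \cite{Ope26} embeds every $n$-point subset of $L_p$ into $\ell_p^d$ with distortion $1+\e$ and
\begin{equation}\label{eq:openai}
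d\leq\exp\big(C_{p,\e}(\log n)^{\gamma(p)}\big),
\end{equation}
where $\gamma(p)=2-p$ for $1<p<2$ and $\gamma(p)=1-2/p$ for $2<p<\infty$.

This paper concerns additive errors. Given $x_1,\ldots,x_n\in L_p(\mu)$, we look for $y_1,\ldots,y_n\in\ell_p^d$ with
\begin{equation}\label{eq:add}
\forall\ i,j\in\{1,\ldots,n\},\qquad \Big|\|y_i-y_j\|_{\ell_p^d}^p-\|x_i-x_j\|_{L_p(\mu)}^p\Big|\leq\e.
\end{equation}

\subsection{Dimensionality without structure}
Eskenazis \cite{Esk24} calls a family $\{x_i\}_{i=1}^n$ \emph{$K$-incompressible} if $\|\max_i|x_i|\|_{L_p(\mu)}\leq K$. His main theorem \cite[Theorem~2]{Esk24} achieves \eqref{eq:add} for such families with
\begin{equation}\label{eq:esk}
d\leq \frac{32e^2(2K)^{2p}\log n}{\e^2}.
\end{equation}
For $n$ points of the unit ball, $K^p$ can be as large as $n$, in which case \eqref{eq:esk} gives no reduction. Our main result is that the dependence on $K$ stops at a threshold which depends only on $p$ and $\e$. For $a>0$, put
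\begin{equation}
\Gamma_p(\e,a)=\begin{cases}1/\e,& p=1,\\ 1,& p=2,\\ e^{a/\sqrt\e},& p\in(1,\infty)\setminus\{2\}.\end{cases}
\end{equation}
We allow the value $K=\infty$, which imposes no condition.

\begin{theorem}[$\e$-isometric dimension reduction in $\B_{L_p(\mu)}$]\label{thm:main}
For every $p\in[1,\infty)$ there is $C_p\in(0,\infty)$ with the following property. Let $n\geq2$, $\e\in(0,1)$ and $K\in[1,\infty]$, and let $x_1,\ldots,x_n\in\B_{L_p(\mu)}$ be $K$-incompressible. Then \eqref{eq:add} holds for some $y_1,\ldots,y_n\in\ell_p^d$, where
\begin{equation}\label{eq:main}
d\leq C_p\min\big\{K^p,\Gamma_p(\e,C_p)\big\}\frac{\log n}{\e^2}.
\end{equation}
In particular, dimension $e^{O_p(1/\sqrt\e)}\log n$ suffices for any $n$ points of $\B_{L_p(\mu)}$.
\end{theorem}

Dividing an arbitrary $K$-incompressible family by $K\geq1$ produces a $1$-incompressible subset of the unit ball, so Theorem \ref{thm:main} contains \eqref{eq:esk} up to a factor depending on $p$. Theorem \ref{thm:lower} below shows that both terms of the minimum are needed.

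Let us compare the case $K=\infty$ with earlier work. For $p>2$, the best bound that we know of is the one inherited from \eqref{eq:openai}, which exceeds every power of $\log n$. For $1\leq p\leq2$, logarithmic dependence on $n$ follows from the range embeddings of Bartal and Gottlieb \cite[Theorem~4.1]{BG14}, which yield \eqref{eq:add} with $d\leq\exp(O(\e^{-1-p/2}))\log n$. Their construction uses $p$-stable variables and is therefore confined to $p\leq2$. For $p=2$, the bound \eqref{eq:main} is a consequence of \cite{JL84}. For $p=1$, our embedding is a variant of those given for the Hamming cube by Kushilevitz, Ostrovsky and Rabani \cite{KOR00,OR02}, and the contribution in that case is the matching lower bound.

\subsection{Method of proof}
The proof of \eqref{eq:esk} consists of a change of measure followed by sampling. We precede these steps by a nonlinear map which makes the entire unit ball incompressible.

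\begin{theorem}[An incompressible copy of the unit ball]\label{thm:flat}
For every $p\in[1,\infty)\setminus\{2\}$ there is $C_p\in(0,\infty)$ such that, for every $\mu$ and $\e\in(0,1)$, there are a probability measure $\nu$ and a map $T:\B_{L_p(\mu)}\to L_p(\nu)$ satisfying $\sup_x\|Tx\|_{L_\infty(\nu)}^p\leq C_p\Gamma_p(\e,C_p)$ and
\begin{equation}\label{eq:flat}
\forall\ x,y\in\B_{L_p(\mu)},\qquad (1-\e)\|x-y\|_{L_p(\mu)}^p\leq\|Tx-Ty\|_{L_p(\nu)}^p\leq(1+\e)\|x-y\|_{L_p(\mu)}^p.
\end{equation}
\end{theorem}

For $p>1$, we spread each value $x(\omega)$ over $L$ logarithmic scales by means of a smooth window. The first order error is the integral of a derivative and vanishes, so the distortion is $1+O_p(L^{-2})$. The resulting functions live on an infinite measure space, but they are bounded by $e^{O_p(L)}$ and their supports have measure at most $1$. Summing them over a sparse Poisson process transfers them to a probability space.

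Windows over logarithmic scales, the homogeneous measure that accompanies them and Poisson sums all appear in \cite{Ope26}. There the window acts on normalized differences of pairs of points, and the outcome has to be projected back to a consistent system of differences, at a cost which grows with $n$. Here it acts on each point separately and no projection is needed. The quadratic cost of a slowly varying cutoff is a familiar phenomenon, seen for instance in the IMS localization formula.

\subsection{$\e$-isometric dimension reduction}
For $r>0$, let $k_n^r(E,\e)$ be the least $k$ such that any $n$ points of $\B_E$ can be mapped into a subspace of $E$ of dimension at most $k$ with additive error at most $\e$ in the $r$-th powers of their distances. Eskenazis \cite[Question~5]{Esk24} asked for which $p\neq2$ one has $k_n^r(\ell_p,\e)=n^{o(1)}$. Taken together, \cite{BG14} and \cite{Ope26} show that this holds for all finite $p$. Our argument gives logarithmic growth, and it also gives a Johnson--Lindenstrauss lemma for sets of bounded aspect ratio.

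\begin{corollary}\label{cor:r}
Let $p\in[1,\infty)$, $\e\in(0,1)$ and $n\geq2$.
\begin{enumerate}
\item[(i)] For every $r\in(0,\infty)$, we have $k_n^r(\ell_p,\e)\leq e^{C_{p,r}/\sqrt\e}\log n$.
\item[(ii)] An $n$-point subset of $L_p(\mu)$ whose diameter is at most $\Phi$ times its least nonzero distance embeds into $\ell_p^d$ with bi-Lipschitz distortion $1+\e$, where $d\leq e^{C_p/\sqrt\e}\,\Phi^p\log n$.
\end{enumerate}
\end{corollary}

\subsection{Optimality of the dimension}
For $p\neq2$, linear maps cannot give Theorem \ref{thm:main} with $K=\infty$, by \cite[Theorem~6]{Esk24}. The next obstruction applies to all maps.

\begin{theorem}[Lower bound for arbitrary embeddings]\label{thm:lower}
For every $p\in[1,\infty)$ there is $c_p\in(0,1)$ with the following property. Let $\e\in(0,c_p)$, $n\geq\e^{-6}$ and $K\in[1,\infty]$. There are a probability measure $\mu$ on a finite set and a $K$-incompressible family $x_1,\ldots,x_n\in\B_{L_p(\mu)}$ such that, whenever $y_1,\ldots,y_n\in\ell_p^d$ satisfy \eqref{eq:add},
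\begin{equation}\label{eq:lower}
d\geq c_p\min\big\{K^p,\Gamma_p(\e,c_p),n^{1/3}\big\}\frac{\log n}{\e^2}.
\end{equation}
\end{theorem}

Suppose that $\e<c_p$ and that $n$ is large in terms of $p$ and $\e$. Then the optimal dimension for $K$-incompressible subsets of the unit ball has order $K^p\e^{-2}\log n$ as long as $K^p\leq\Gamma_p(\e,c_p)$. For arbitrary subsets of the unit ball it is
\[
\Theta(\e^{-3}\log n)\ \text{ if }p=1,\qquad \Theta(\e^{-2}\log n)\ \text{ if }p=2,\qquad e^{\Theta_p(1/\sqrt\e)}\log n\ \text{ otherwise}.
\]
We do not determine the constant in the last exponent. The Euclidean lower bound of order $\e^{-2}\log n$ is due to Larsen and Nelson \cite{LN17} and Alon and Klartag \cite{AK17}, and \cite{AK17} is an ingredient of our proof. The other ingredient is a nonlinear stability version of the fact that linear isometries of $L_p$, $p\neq2$, preserve disjointness. That fact comes from the equality case of Clarkson's inequality \cite{Lam58}; for stability results in the linear setting see \cite{Dor75,Sch79}.

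In the proofs, $C$ and the constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $p$ and may change between occurrences.

\section{Proof of Theorem \ref{thm:main}}

\subsection{A bounded embedding of the real line}
We begin by representing real numbers as bounded functions with small supports.

\begin{lemma}\label{lem:line}
Let $p\in[1,\infty)$ and $\eta\in(0,1)$. There are a $\sigma$-finite Borel measure $\rho$ on $\R$ and a Borel function $(a,s)\mapsto\theta_a(s)\in[-H,H]$ on $\R^2$ such that, for all $a,b\in\R$,
\begin{equation}\label{eq:line}
\rho\{\theta_a\neq0\}\leq|a|^p\qquad\text{and}\qquad(1-\eta)|a-b|\leq\|\theta_a-\theta_b\|_{L_p(\rho)}\leq(1+\eta)|a-b|.
\end{equation}
Here $H=1$ if $p=1$, and $H\leq e^{C/\sqrt\eta}$ if $p>1$.
\end{lemma}

\begin{proof}
For $p=1$, take Lebesgue measure and $\theta_a=\mathrm{sign}(a)\one_{(0,|a|)}$. Assume that $p>1$. Let $\phi$ be the positive multiple of $\sin^2(\pi s)\one_{[0,1]}(s)$ with $\int\phi^p=1$. Its derivative is Lipschitz on $\R$, $(\phi')^2\lesssim\phi$, and
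\begin{equation}\label{eq:cancel}
\int_\R\phi^{p-1}\phi'=0.
\end{equation}
For $L\geq1$, put $\psi(s)=L^{-1/p}\phi(s/L)$ and define elements of $L_p(\R)$ by
\[
\gamma_0=0\qquad\text{and}\qquad\gamma_a(s)=a\,\psi(s+\log|a|)\quad\text{for }a\neq0.
\]
We claim that
\begin{equation}\label{eq:gamma}
\forall\ a,b\in\R,\qquad(1-CL^{-2})|a-b|\leq\|\gamma_a-\gamma_b\|_{L_p(\R)}\leq(1+CL^{-2})|a-b|.
\end{equation}

For fixed $s$, the function $a\mapsto\gamma_a(s)$ is continuously differentiable, vanishes near $0$, and has derivative $(\psi+\psi')(s+\log|a|)$ at $a\neq0$. By Minkowski's inequality, $\|\gamma_a-\gamma_b\|_p\leq|a-b|\,\|\psi+\psi'\|_p$. With $q=\max\{p,2\}$, we have $|1+t|^p\leq1+pt+C(t^2+|t|^q)$ for all $t\in\R$. Hence \eqref{eq:cancel} gives
\[
\|\psi+\psi'\|_p^p=\int_0^1\Big|\phi+\frac{\phi'}{L}\Big|^p\leq1+\frac{C}{L^2}\int_0^1\phi^{p-2}(\phi')^2+\frac{C}{L^q}\int_0^1\phi^{p-q}|\phi'|^q\leq1+\frac{C}{L^2},
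\]
where the integrals are finite because $(\phi')^2\lesssim\phi$. This proves the upper bound in \eqref{eq:gamma}.

For the lower bound, set $\kappa(t)=\int\phi(s)^{p-1}\phi(s-t)\diff s$. H\"older's inequality gives $\kappa\leq1$. The estimate $\phi(s-t)\geq\phi(s)-t\phi'(s)-Ct^2$ and \eqref{eq:cancel} give $\kappa(t)\geq1-Ct^2$. Since $\gamma_{-a}=-\gamma_a$ and $\|\gamma_a\|_p=|a|$, we may assume that $a\geq|b|>0$. Put $t=\log(a/|b|)\geq0$. Integrating against $\psi(\cdot+\log a)^{p-1}$, which is a unit vector of $L_{p/(p-1)}(\R)$, we obtain
\[
\|\gamma_a-\gamma_b\|_p\geq a-b\,\kappa(t/L).
\]
If $b>0$, the right-hand side is at least $a-b$. If $b<0$, it is at least
\[
a+|b|-CL^{-2}at^2e^{-t}\geq(1-CL^{-2})(a+|b|).
\]
Thus \eqref{eq:gamma} holds.

Now let $\mathrm{d}\rho(s)=e^{-ps}\diff s$ and $\theta_a(s)=e^s\gamma_a(s)$, so that $\|\theta_a-\theta_b\|_{L_p(\rho)}=\|\gamma_a-\gamma_b\|_{L_p(\R)}$. If $\theta_a(s)\neq0$, then $1\leq|a|e^s\leq e^L$. Consequently $|\theta_a|\leq e^L\|\phi\|_\infty$ and, for $a\neq0$,
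\[
\rho\{\theta_a\neq0\}\leq\int_{-\log|a|}^\infty e^{-ps}\diff s=\frac{|a|^p}{p}.
\]
It remains to take for $L$ a large multiple of $\eta^{-1/2}$.
\end{proof}

\subsection{Poisson sums and proof of Theorem \ref{thm:flat}}
Every $\sigma$-finite measure $\Lambda$ is the intensity of a Poisson process $\Pi$ (see \cite[Chapter~3]{LP17}). If $0<\Lambda(U)<\infty$, then the number of points of $\Pi$ in $U$, counted with multiplicity, is Poisson with mean $\Lambda(U)$. Given that number, the points are distributed as independent samples from $\Lambda|_U/\Lambda(U)$.

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Apply Lemma \ref{lem:line} with a parameter $\eta\in(0,1)$. Fix a representative of each $x\in\B_{L_p(\mu)}$ and put $\Theta_x(\omega,s)=\theta_{x(\omega)}(s)$. By Fubini's theorem, $(\mu\otimes\rho)\{\Theta_x\neq0\}\leq1$, and the quantity $D=\|\Theta_x-\Theta_y\|_{L_p(\mu\otimes\rho)}^p$ satisfies
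\begin{equation}\label{eq:D}
(1-\eta)^p\|x-y\|_p^p\leq D\leq(1+\eta)^p\|x-y\|_p^p.
\end{equation}
Let $\Pi$ be a Poisson process with intensity $\eta\,\mu\otimes\rho$, and let $\nu$ be the underlying probability measure. Write $[t]_H$ for the point of $[-H,H]$ nearest to $t\in\R$, and define
\begin{equation}
Tx=\eta^{-1/p}\Big[\sum_{\zeta\in\Pi}\Theta_x(\zeta)\Big]_H.
\end{equation}
The sum almost surely has finitely many nonzero terms, and $|Tx|^p\leq H^p/\eta$.

Fix distinct $x,y\in\B_{L_p(\mu)}$. The set $U=\{\Theta_x\neq0\}\cup\{\Theta_y\neq0\}$ has $(\mu\otimes\rho)$-measure $u\in(0,2]$, and the number $Z$ of points of $\Pi$ in $U$ is Poisson with mean $\eta u$. A point $\zeta$ sampled from the normalized measure on $U$ satisfies $\E|\Theta_x(\zeta)-\Theta_y(\zeta)|^p=D/u$. On the event $\{Z=1\}$ the truncation affects neither sum, so
\[
\E|Tx-Ty|^p\geq\frac{\mathbb{P}\{Z=1\}}{\eta}\cdot\frac Du=e^{-\eta u}D\geq e^{-2\eta}D.
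\]
For the reverse estimate, use that $t\mapsto[t]_H$ is $1$-Lipschitz and apply the triangle inequality in $L_p$ conditionally on $Z$. This gives
\[
\E|Tx-Ty|^p\leq\frac{\E Z^p}{\eta}\cdot\frac Du=D\,\E(Z+1)^{p-1}\leq D\,\E\,2^{(p-1)Z}\leq e^{2^p\eta}D.
\]
By \eqref{eq:D}, condition \eqref{eq:flat} holds if $\eta=\e/C$ with $C$ large enough. For this choice, $H^p/\eta$ is at most $C/\e$ when $p=1$ and at most $e^{C/\sqrt\e}$ when $p>1$.
\end{proof}

\subsection{Sampling and proof of Theorem \ref{thm:main}}
The next statement is the argument of \cite{Esk24}, including its use of Maurey's change of measure, with Bernstein's inequality in place of Rademacher type. A similar variance estimate is used in \cite{BG14}.

\begin{proposition}\label{prop:sample}
Let $n\geq2$, $K\in[1,\infty)$ and $\e,\delta\in(0,1]$, and let $x_1,\ldots,x_n\in L_p(\mu)$ be $K$-incompressible. For every integer $d\geq9(2K)^p\e^{-2}\delta^{-1}\log n$ there are $y_1,\ldots,y_n\in\ell_p^d$ with
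\begin{equation}\label{eq:mixed}
\forall\ i,j\in\{1,\ldots,n\},\qquad\Big|\|y_i-y_j\|_p^p-\|x_i-x_j\|_p^p\Big|\leq\e\max\big\{\|x_i-x_j\|_p^p,\delta\big\}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $w=\max_i|x_i|$ is not zero in $L_p(\mu)$. Replacing $\mu$ by the probability measure $\|w\|_p^{-p}w^p\mu$ and $x_i$ by $\|w\|_px_i/w$ preserves distances, so we may also assume that $|x_i|\leq K$. Sample $\omega_1,\ldots,\omega_d$ independently from $\mu$ and let $y_i=d^{-1/p}(x_i(\omega_k))_{k=1}^d$.

Then $\|y_i-y_j\|_p^p$ is the average of $d$ independent variables with values in $[0,(2K)^p]$, mean $D=\|x_i-x_j\|_p^p$ and variance at most $(2K)^pD$. By Bernstein's inequality, it deviates from $D$ by more than $t=\e\max\{D,\delta\}$ with probability at most
\[
2\exp\Big(-\frac{dt^2}{(2K)^p(2D+2t/3)}\Big)\leq2\exp\Big(-\frac{d\e^2\delta}{3(2K)^p}\Big)\leq\frac{2}{n^3}.
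\]
Hence \eqref{eq:mixed} holds with probability at least $1-1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove more generally that, for every $\delta\in(0,1]$, condition \eqref{eq:mixed} can be achieved with
\begin{equation}\label{eq:mixed-d}
d\leq C\min\big\{K^p,\Gamma_p(\e,C)\big\}\frac{\log n}{\e^2\delta}.
\end{equation}
For $p=2$ this follows from the Johnson--Lindenstrauss lemma, so let $p\neq2$. The bound involving $K^p$ is Proposition \ref{prop:sample}. For the other bound, apply Theorem \ref{thm:flat}, and then apply Proposition \ref{prop:sample} to $Tx_1,\ldots,Tx_n$, both with $\e/3$ in place of $\e$. If $D=\|x_i-x_j\|_p^p$, the total error is at most
\[
\frac\e3D+\frac\e3\max\Big\{\frac43D,\delta\Big\}\leq\e\max\{D,\delta\}.
\]
This proves \eqref{eq:mixed-d}. Since $D\leq2^p$, the theorem follows on taking $\delta=1$ and replacing $\e$ by $2^{-p}\e$.
\end{proof}

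\begin{proof}[Proof of Corollary \ref{cor:r}]
Recall that $\ell_p$ is isometric to $L_p(\mu)$ for any fully supported probability measure $\mu$ on $\mathbb{N}$. If $r\geq p$, part (i) follows from Theorem \ref{thm:main}, because $t\mapsto t^{r/p}$ is Lipschitz on $[0,2^p+1]$. If $r<p$, use \eqref{eq:mixed} and \eqref{eq:mixed-d} with accuracy $2^{-r}\e$ and $\delta=\e^{p/r}/2$. Let $a\leq2$ be an original distance and $b$ the corresponding new one. When $a^p\geq\delta$, the inequality $|t^{r/p}-1|\leq|t-1|$ gives $|b^r-a^r|\leq2^{-r}\e a^r\leq\e$. When $a^p<\delta$, both $a^r$ and $b^r$ are at most $(2\delta)^{r/p}=\e$.

For (ii), translate and rescale the set so that it contains $0$ and has diameter $1$. Then use \eqref{eq:mixed} and \eqref{eq:mixed-d} with accuracy $\e/3$ and $\delta=\Phi^{-p}$. In both parts, powers of $1/\e$ are absorbed by the exponential.
\end{proof}

\begin{remark}
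The functions $Tx$ are uniformly bounded, so they need no change of measure. Thus for $p\neq2$ and $K=\infty$ the embedding is $x\mapsto d^{-1/p}(Tx(\Pi_k))_{k=1}^d$, where $\Pi_1,\ldots,\Pi_d$ are independent Poisson processes. Given $d$, its law does not depend on the points, and it succeeds on any given $n$ points of $\B_{L_p(\mu)}$ with probability at least $1-1/n$.
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}

The example consists of $R$ disjointly supported copies of a family of sign functions, together with a few points which link the copies. We will show that any embedding concentrates one of the copies on about $d/R$ coordinates, and that each copy needs about $\e^{-2}\log n$ coordinates.

\subsection{Sign functions and the construction of the set}
Let $\mathsf{b}(N,k,\delta)$ be the least number of bits that suffices to encode any $N$ points of $\B_{\ell_2^k}$ so that their inner products and squared distances can be recovered with additive error $\delta$. Alon and Klartag \cite[Theorem~1.1]{AK17} proved that, for $N^{-0.49}\leq\delta\leq0.1$ and up to universal constants,
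\begin{equation}\label{eq:AK}
\mathsf{b}(N,k,\delta)\asymp\begin{cases}N\delta^{-2}\log N,&\delta^{-2}\log N\leq k\leq N,\\ Nk\log\big(2+\frac{\log N}{\delta^2k}\big),&\log N\leq k\leq\delta^{-2}\log N.\end{cases}
\end{equation}

\begin{lemma}\label{lem:signs}
There is a universal constant $c_0>0$ such that for $\delta\in(0,c_0)$ and $N\geq\delta^{-3}$ there are random variables $\sigma_1,\ldots,\sigma_N$, with values in $\{-1,1\}$ and defined on a finite probability space, with the following property. If $v_1,\ldots,v_N\in\ell_2^k$ satisfy $|\langle v_i,v_j\rangle-\E\sigma_i\sigma_j|\leq\delta$ for all $i,j$, then $k\geq c_0\delta^{-2}\log N$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for some $\delta$ and $N$. Then every family of $N$ random signs admits such vectors in dimension $k=\lceil c_0\delta^{-2}\log N\rceil$. Finiteness of the probability space is no restriction, as only the joint law matters.

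Given $x_1,\ldots,x_N\in\B_{\ell_2^N}$, add mutually orthogonal components in new coordinates to obtain unit vectors $\tilde x_i$ with $\langle\tilde x_i,\tilde x_j\rangle=\langle x_i,x_j\rangle$ for $i\neq j$. Let $\sigma_i=\mathrm{sign}\langle G,\tilde x_i\rangle$, where $G$ is a standard Gaussian vector. Grothendieck's identity reads $\langle\tilde x_i,\tilde x_j\rangle=\sin(\frac\pi2\E\sigma_i\sigma_j)$. Encode the corresponding vectors $v_i/2\in\B_{\ell_2^k}$ with accuracy $\delta$, and store each $\|x_i\|_2^2$ with accuracy $\delta$. From these data we recover $\E\sigma_i\sigma_j$ up to $5\delta$, hence $\langle x_i,x_j\rangle$ up to $8\delta$ and $\|x_i-x_j\|_2^2$ up to $18\delta$. Therefore
\[
\mathsf{b}(N,N,18\delta)\leq\mathsf{b}(N,k,\delta)+N\lceil\log_2(1/\delta)\rceil.
\]
For small $c_0$, the first case of \eqref{eq:AK} applies on the left and the second on the right. Dividing by $N\delta^{-2}\log N$, we find that $c_0\log(2+1/c_0)+c_0^2$ is bounded below by a positive universal constant. This is false when $c_0$ is small.
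\end{proof}

Fix random signs $\sigma_1,\ldots,\sigma_N$ on a finite probability space $\Omega_0$, and let $\Sigma=\{\pm1,\pm\sigma_1,\ldots,\pm\sigma_N\}$. Let $R=2^m$, where $m\geq0$ is an integer. Let $\mu$ be the product measure on $\Omega_0\times\{1,\ldots,R\}$, the second factor being uniform. A \emph{dyadic interval} is a subset of $\{1,\ldots,R\}$ of the form $\{i2^k+1,\ldots,(i+1)2^k\}$. For $s\in\{1,\ldots,R\}$ and a dyadic interval $A$, consider the unit vectors
\[
e_s=R^{1/p}\one_{\Omega_0\times\{s\}}\qquad\text{and}\qquad u_A=|A|^{-1/p}\sum_{s\in A}e_s
\]
of $L_p(\mu)$. With $\vartheta=2^{1/p-1}$, define
\begin{equation}\label{eq:S}
\sS=\{0\}\cup\big\{\pm u_A,\pm\vartheta u_A:\ A\text{ dyadic}\big\}\cup\big\{\sigma e_s:\ \sigma\in\Sigma,\ 1\leq s\leq R\big\}\subseteq\B_{L_p(\mu)}.
\end{equation}
This set is symmetric and has at most $R(2N+8)$ elements. It is $R^{1/p}$-incompressible, since its elements are bounded by $R^{1/p}$. Until Section \ref{sec:end}, we fix $\e\in(0,1)$ and a map $f:\sS\to\ell_p^d$ such that $f(0)=0$ and
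\begin{equation}\label{eq:f}
\forall\ x,y\in\sS,\qquad\Big|\|f(x)-f(y)\|_p^p-\|x-y\|_p^p\Big|\leq\e.
\end{equation}
Operations on vectors of $\R^d$, and inequalities between them, are understood coordinatewise.

\begin{proposition}\label{prop:key}
Let $p\neq2$. Put $\beta=R\e$ if $p=1$, and $\beta=(m+1)\sqrt\e$ if $p>1$. There are a set $J\subseteq\{1,\ldots,d\}$ with $|J|\leq3d/R$ and a map $F:\Sigma\to\ell_2^d$ such that
\begin{equation}\label{eq:key}
\forall\ \sigma,\tau\in\Sigma,\qquad\big|\langle F(\sigma),F(\tau)\rangle-\E\sigma\tau\big|\lesssim\e\qquad\text{and}\qquad\|F(\sigma)\one_{J^c}\|_2^2\lesssim\beta.
\end{equation}
\end{proposition}

\subsection{Approximate disjointness for $p\notin\{1,2\}$}
Throughout this subsection, $p\in(1,\infty)\setminus\{2\}$. Let $M(t)=\mathrm{sign}(t)|t|^{p/2}$ be the Mazur map. For $\lambda\in\{\frac12,\vartheta\}$, put
\[
\Delta_\lambda(s,t)=\lambda|s|^p+(1-\lambda)|t|^p-|\lambda s+(1-\lambda)t|^p.
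\]
Then
\begin{equation}\label{eq:convex}
\forall\ s,t\in\R,\qquad\big(M(s)-M(\lambda s+(1-\lambda)t)\big)^2\leq\big(M(s)-M(t)\big)^2\lesssim\Delta_\lambda(s,t).
\end{equation}
The first inequality holds because $M$ is increasing. By homogeneity, the second needs to be checked only on the unit circle. There both sides are continuous and positive off the diagonal, and near the two diagonal points both are comparable to $(s-t)^2$ by Taylor's formula.

Let $g(x)=\frac12(f(x)-f(-x))$. Applying \eqref{eq:f} to the three points $0,x,-x$ gives
\begin{equation}\label{eq:antipodal0}
\sum_{j=1}^d\Delta_{1/2}\big(f(x)_j,-f(-x)_j\big)=\frac{\|f(x)\|_p^p+\|f(-x)\|_p^p}{2}-\|g(x)\|_p^p\leq2\e.
\end{equation}
By \eqref{eq:convex}, it follows that
\begin{equation}\label{eq:antipodal}
\forall\ x\in\sS,\qquad\|Mf(x)-Mg(x)\|_2^2\leq\|Mf(x)+Mf(-x)\|_2^2\lesssim\e.
\end{equation}
Set $h=f$ if $p<2$, and $h=g$ if $p>2$. In both cases, \eqref{eq:f} and convexity imply
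\begin{equation}\label{eq:h}
\forall\ x,y\in\sS,\qquad\big|\|h(x)\|_p^p-\|x\|_p^p\big|\leq\e\qquad\text{and}\qquad\|h(x)-h(y)\|_p^p\leq\|x-y\|_p^p+\e.
\end{equation}

\begin{lemma}\label{lem:step}
Let $A$ be a dyadic interval with halves $A'$ and $A''$. There is $E_A\in[0,\infty)^d$ such that $\|E_A\|_2^2\lesssim\e$ and
\begin{equation}\label{eq:step}
|h(u_A)|^{p/2}\leq2^{-1/2}\max\big\{|h(u_{A'})|,|h(u_{A''})|\big\}^{p/2}+E_A.
\end{equation}
\end{lemma}

\begin{proof}
Write $u=u_{A'}$, $v=u_{A''}$, $w=u_A$ and $z=\frac12(u+v)=\vartheta w\in\sS$. Note that $\|u\pm v\|_p^p=2$. Let $X_j$ be the larger and $Y_j$ the smaller of $|h(u)_j|$ and $|h(v)_j|$. Below, expressions of the form $X_j^\alpha Y_j$ and $X_j^\alpha Y_j^2$ are read as $0$ when $X_j=0$.

\smallskip
\noindent\emph{Claim.} We have $\|h(u)-h(v)\|_p^p\geq2-5\e$ and $\sum_jX_j^{p-2}Y_j^2\lesssim\e$.
\smallskip

Suppose first that $p>2$. For $a,b\in\R$ we have $|a+b|^p+|a-b|^p\geq2(a^2+b^2)^{p/2}$, and for $t\in[0,1]$ we have $(1+t^2)^{p/2}\geq1+t^p+(\frac p2-1)t^2$. Hence
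\[
\|h(u)+h(v)\|_p^p+\|h(u)-h(v)\|_p^p\geq2\|h(u)\|_p^p+2\|h(v)\|_p^p+(p-2)\sum_jX_j^{p-2}Y_j^2.
\]
Since $h$ is odd, \eqref{eq:h} bounds each term on the left by $2+\e$. The first two terms on the right add up to at least $4-4\e$. Both assertions of the Claim follow.

Suppose next that $p<2$, so that the first assertion is contained in \eqref{eq:f}. Write $f(\pm u)=a'\pm a$ and $f(\pm v)=b'\pm b$, where $a=g(u)$ and $b=g(v)$. Put $P=(a^2+2a'^2)^{1/2}$ and $Q=(b^2+2b'^2)^{1/2}$. The homogeneity argument used for \eqref{eq:convex} shows that
\[
P_j^p-|a_j|^p\lesssim\Delta_{1/2}(a_j+a'_j,a_j-a'_j).
\]
Thus \eqref{eq:antipodal0} gives $\|P\|_p^p\leq1+C\e$, and likewise $\|Q\|_p^p\leq1+C\e$. The average of $(f(\pm u)_j-f(\pm v)_j)^2$ over the four choices of signs equals $a_j^2+b_j^2+(a_j'-b_j')^2\leq P_j^2+Q_j^2$. By concavity of $t\mapsto t^{p/2}$ and \eqref{eq:f}, we get $\sum_j(P_j^2+Q_j^2)^{p/2}\geq2-\e$. Since $1+t^p-(1+t^2)^{p/2}\geq(1-\frac p2)t^p$ on $[0,1]$, it follows that
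\[
\Big(1-\frac p2\Big)\sum_j\min\{P_j,Q_j\}^p\leq\sum_j\Big(P_j^p+Q_j^p-(P_j^2+Q_j^2)^{p/2}\Big)\lesssim\e.
\]
Finally, $|f(u)|\leq2P$ and $|f(v)|\leq2Q$, so $X_j^{p-2}Y_j^2\leq Y_j^p\leq2^p\min\{P_j,Q_j\}^p$. The Claim is proved.

\smallskip
We now estimate $h(z)$. Let $D_j=\Delta_{1/2}\big(2(h(u)_j-h(z)_j),2(h(z)_j-h(v)_j)\big)$. Since $\|u-z\|_p^p=\|z-v\|_p^p=2^{1-p}$, the Claim and \eqref{eq:h} give
\begin{equation}\label{eq:Dj}
\sum_jD_j=2^{p-1}\big(\|h(u)-h(z)\|_p^p+\|h(z)-h(v)\|_p^p\big)-\|h(u)-h(v)\|_p^p\leq(2^p+5)\e.
\end{equation}
Fix $j$. As $D_j$ is symmetric in $u$ and $v$, we may assume that $|h(v)_j|=Y_j$. Put
\[
V=\max\{2|h(z)_j-h(v)_j|,\ X_j+Y_j\}.
\]
By \eqref{eq:convex}, $V^{p/2}\leq(X_j+Y_j)^{p/2}+C\sqrt{D_j}$. Moreover, $2|h(z)_j|\leq V+2Y_j\leq V(1+2Y_j/X_j)$. Since $Y_j/X_j\leq1$, we deduce that
\begin{equation}\label{eq:z}
|2h(z)_j|^{p/2}\leq X_j^{p/2}+CX_j^{p/2-1}Y_j+C\sqrt{D_j}.
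\end{equation}
By the Claim and \eqref{eq:Dj}, the last two terms form a vector of Euclidean norm $O(\sqrt\e)$.

It remains to pass from $z=\vartheta w$ to $w$. By \eqref{eq:h},
\[
\sum_j\Delta_\vartheta\Big(\frac{h(z)_j}{\vartheta},\frac{h(w)_j-h(z)_j}{1-\vartheta}\Big)\leq\frac{\vartheta^p+\e}{\vartheta^{p-1}}+\frac{(1-\vartheta)^p+\e}{(1-\vartheta)^{p-1}}-(1-\e)\lesssim\e.
\]
Thus \eqref{eq:convex} gives $\|Mh(w)-\vartheta^{-p/2}Mh(z)\|_2^2\lesssim\e$. Combining this with \eqref{eq:z} and the identity $(2\vartheta)^{-p/2}=2^{-1/2}$ proves \eqref{eq:step}.
\end{proof}

Each of the $m$ dyadic levels thus contributes an error of order $\sqrt\e$. This accounts for the exponent $1/\sqrt\e$ in Theorem \ref{thm:lower}.

\begin{lemma}\label{lem:tree}
There are $s\in\{1,\ldots,R\}$ and $J\subseteq\{1,\ldots,d\}$ such that $|J|\leq3d/R$ and $\|f(e_s)\one_{J^c}\|_p^p\lesssim\beta$.
\end{lemma}

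\begin{proof}
For $0\leq k\leq m$, let $W_k=2^{k/2}\max_{|A|=2^k}|h(u_A)|^{p/2}\in\R^d$, where $A$ ranges over the $R/2^k$ dyadic intervals of length $2^k$. For $k\geq1$, Lemma \ref{lem:step} gives
\[
W_k\leq W_{k-1}+2^{k/2}\Big(\sum_{|A|=2^k}E_A^2\Big)^{1/2},\qquad\text{so that}\qquad\|W_k\|_2\leq\|W_{k-1}\|_2+C\sqrt{R\e}.
\]
Since $\|W_m\|_2\geq\sqrt{R(1-\e)}$, we obtain $\|W_0\|_2\geq\sqrt R(1-C\beta)$ and hence $\|W_0\|_2^2\geq R(1-2C\beta)$.

Partition $\{1,\ldots,d\}$ into sets $J_1,\ldots,J_R$ by assigning each $j$ to an index $s$ which maximizes $|h(e_s)_j|$. Then $\sum_s|J_s|=d$ and
\[
\sum_{s=1}^R\|h(e_s)\one_{J_s^c}\|_p^p=\sum_{s=1}^R\|h(e_s)\|_p^p-\|W_0\|_2^2\lesssim R\beta.
\]
By Markov's inequality, some $s$ satisfies both $|J_s|\leq3d/R$ and $\|h(e_s)\one_{J_s^c}\|_p^p\lesssim\beta$. Take $J=J_s$. If $p>2$, then \eqref{eq:antipodal} allows us to return to $f$, because it gives $\|f(e_s)\one_{J^c}\|_p^p\leq2\|g(e_s)\one_{J^c}\|_p^p+C\e$.
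\end{proof}

\subsection{Passage to Euclidean space}

\begin{proof}[Proof of Proposition \ref{prop:key} for $p>1$]
Take $s$ and $J$ from Lemma \ref{lem:tree}, and put $F(\sigma)=Mf(\sigma e_s)$. Consider the function
\[
\xi(a,b)=|a-b|^p-2^{p-2}\big(M(a)-M(b)\big)^2,\qquad a,b\in\R.
\]
It vanishes when $a=-b$. We have $M(a)-M(b)=\frac p2\int_b^a|t|^{p/2-1}\diff t$, and among intervals of a given length, the one centered at $0$ minimizes this integral if $p>2$ and maximizes it if $p<2$. Hence $\xi\leq0$ everywhere if $p>2$, and $\xi\geq0$ everywhere if $p<2$.

Let $\Xi(\sigma,\tau)=\sum_j\xi\big(f(\sigma e_s)_j,f(\tau e_s)_j\big)$. Since $\|\sigma e_s-\tau e_s\|_p^p=2^{p-1}(1-\E\sigma\tau)$ and $\|F(\sigma)\|_2^2=1+O(\e)$, condition \eqref{eq:f} yields
\begin{equation}\label{eq:Xi}
\Xi(\sigma,\tau)=2^{p-1}\big(\langle F(\sigma),F(\tau)\rangle-\E\sigma\tau\big)+O(\e).
\end{equation}
Sum this over the four choices of signs. By \eqref{eq:antipodal} and the Cauchy--Schwarz inequality,
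\[
\sum_{\pm,\pm}\Xi(\pm\sigma,\pm\tau)=2^{p-1}\big\langle F(\sigma)+F(-\sigma),F(\tau)+F(-\tau)\big\rangle+O(\e)=O(\e).
\]
The four terms have the same sign, so $|\Xi(\sigma,\tau)|\lesssim\e$. By \eqref{eq:Xi}, this is the first estimate of \eqref{eq:key}.

As $p\neq2$, we have $\xi(\pm1,0)=1-2^{p-2}\neq0$. Thus $|b|^p+|\xi(a,b)|$ is positive on the unit circle, and homogeneity gives $|a|^p\lesssim|b|^p+|\xi(a,b)|$ on $\R^2$. Using once more that $\xi$ has constant sign, we conclude that
\[
\|F(\sigma)\one_{J^c}\|_2^2=\|f(\sigma e_s)\one_{J^c}\|_p^p\lesssim\|f(e_s)\one_{J^c}\|_p^p+|\Xi(\sigma,1)|\lesssim\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key} for $p=1$]
The quantity $\mathsf{o}(a,b)=\frac12(|a|+|b|-|a-b|)$ equals $\min\{|a|,|b|\}$ if $ab>0$ and vanishes otherwise. The $2R$ points $\pm e_1,\ldots,\pm e_R$ have norm $1$ and mutual distances $2$. By \eqref{eq:f}, any two distinct points $x,y$ among them satisfy $\sum_j\mathsf{o}(f(x)_j,f(y)_j)\leq\frac32\e$.

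For each coordinate $j$, select one of these $2R$ points at which $f(\cdot)_j$ is largest and one at which it is smallest. Let $J_s$ be the set of $j$ for which $e_s$ or $-e_s$ is selected. Then $\sum_s|J_s|\leq2d$, so we can fix $s$ such that $J=J_s$ has at most $2d/R$ elements. If $x=\pm e_s$ and $j\notin J$, then $|f(x)_j|=\mathsf{o}(f(x)_j,f(y)_j)$ for a selected point $y\neq x$. Therefore
\begin{equation}\label{eq:l1tail}
\|f(\pm e_s)\one_{J^c}\|_1\leq3R\e.
\end{equation}

For real numbers $a_+,a_-,b_+,b_-$, the identity $|a-b|=\int_\R(\one_{a>t}-\one_{b>t})^2\diff t$ gives
\begin{equation}\label{eq:square}
\begin{split}
\sum_{\pm,\pm}|a_\pm-b_\pm|-|a_+-a_-|-|b_+-b_-|&=\int_\R\big(\one_{a_+>t}+\one_{a_->t}-\one_{b_+>t}-\one_{b_->t}\big)^2\diff t\\ &\geq\mathrm{dist}\big(a_+,\{b_+,b_-\}\big),
\end{split}
\end{equation}
where the sum has four terms. To see the inequality, let $r$ be the distance in question. On $(a_+-r,a_++r)$, the function being squared is integer valued and nonincreasing, and it jumps at $a_+$. It is therefore nonzero throughout one of the two halves of this interval.

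Let $\sigma\in\Sigma$. Apply \eqref{eq:square} with $a_\pm=f(\pm\sigma e_s)_j$ and $b_\pm=f(\pm e_s)_j$, and sum over $j$. The same combination of the six distances among $\pm\sigma e_s,\pm e_s$ vanishes, so the left-hand sides add up to at most $6\e$. Hence there are signs $\chi_j(\sigma)\in\{-1,1\}$ such that the vector $\tilde f(\sigma)=\big(f(\chi_j(\sigma)e_s)_j\big)_{j=1}^d$ satisfies $\|\tilde f(\sigma)-f(\sigma e_s)\|_1\leq6\e$.

Put $w=\frac12|f(e_s)-f(-e_s)|$ and $F(\sigma)_j=\chi_j(\sigma)\sqrt{w_j}$. Then
\[
\langle F(\sigma),F(\tau)\rangle=\|w\|_1-\|\tilde f(\sigma)-\tilde f(\tau)\|_1=1-\|\sigma e_s-\tau e_s\|_1+O(\e)=\E\sigma\tau+O(\e).
\]
Finally, \eqref{eq:l1tail} gives $\|F(\sigma)\one_{J^c}\|_2^2=\|w\one_{J^c}\|_1\leq3R\e$.
\end{proof}

\subsection{Completion of the proof}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $N=\lceil\sqrt n\,\rceil\geq\e^{-3}$. Since points may be repeated, it suffices to find a suitable set with at most $n$ elements. If $p=2$, take $\{0,\sigma_1,\ldots,\sigma_N\}$, where the signs come from Lemma \ref{lem:signs} with $\delta=\frac32\e$. This set is $1$-incompressible, and \eqref{eq:lower} follows by polarization.

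Let $p\neq2$, and let $C_1\geq1$ be a constant for which both estimates of \eqref{eq:key} hold. Take the signs from Lemma \ref{lem:signs} with $\delta=(C_1+1)\e$. Let $\beta_0\in(0,1)$ be a constant depending only on $p$, to be chosen below. By decreasing $c_p$, we may assume that $\e\leq\beta_0^2$ and $\delta<c_0$. Let $R=2^m$ be the largest power of $2$ not exceeding $\min\{K^p,n^{1/3},R_0\}$, where
\[
R_0=\beta_0/\e\quad\text{if }p=1,\qquad\qquad R_0=2^{\beta_0/\sqrt\e-1}\quad\text{if }p>1.
\]
Since $R_0\geq1$, we have $m\geq0$, and the choice of $R_0$ ensures that $\beta\leq\beta_0$. The set $\sS$ of \eqref{eq:S} is $K$-incompressible. It has at most $n^{1/3}(2\sqrt n+10)$ elements, which is at most $n$ when $c_p$ is small.

An embedding of $\sS$ into $\ell_p^d$ which satisfies \eqref{eq:add} becomes, after a translation, a map $f$ as in \eqref{eq:f}. Let $F$ and $J$ be given by Proposition \ref{prop:key}. The vectors $t_i=F(\sigma_i)\one_{J^c}$ satisfy $\|t_i\|_2^2\leq C_1\beta_0$. Apply the Johnson--Lindenstrauss lemma to $0,t_1,\ldots,t_N$ with relative error $\e/(3C_1\beta_0)<1$. By polarization, we obtain $t_1',\ldots,t_N'\in\ell_2^k$ with
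\[
|\langle t_i',t_j'\rangle-\langle t_i,t_j\rangle|\leq\e\qquad\text{and}\qquad k\leq C_2\beta_0^2\,\frac{\log N}{\e^2},
\]
where $C_2$ depends only on $C_1$. The vectors $v_i=(F(\sigma_i)|_J,t_i')\in\ell_2^{|J|+k}$ satisfy $|\langle v_i,v_j\rangle-\E\sigma_i\sigma_j|\leq\delta$ for all $i,j$. Lemma \ref{lem:signs} therefore gives
\[
\frac{3d}{R}+C_2\beta_0^2\,\frac{\log N}{\e^2}\geq\frac{c_0}{(C_1+1)^2}\cdot\frac{\log N}{\e^2}.
\]
Choose $\beta_0$ so that $C_2\beta_0^2\leq\frac12c_0(C_1+1)^{-2}$. Then $d\gtrsim R\e^{-2}\log n$. Since $R\geq\frac12\min\{K^p,n^{1/3},R_0\}$, this proves \eqref{eq:lower} for $c_p$ small enough.
\end{proof}

\end{document}
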